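\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Ystar}{\mathcal{Y}^*}
\newcommand{\af}{\mathfrak{a}}
\newcommand{\bfr}{\mathfrak{b}}
\newcommand{\cc}{\mathfrak{c}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\title{Sectorial Non-Expansive Mappings in Two-Time-Scale Stochastic Approximation:\\ Maximal Regularity and the Optimal Exponent $2/3$}
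\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two-time-scale stochastic approximation with a contractive fast mapping and a non-expansive slow mapping is known to have last-iterate mean square residual $\OO(k^{-1/4+\epsilon})$ when the step sizes are polynomially separated. We study the same iteration under one more assumption: the Jacobians of the slow residual operator have numerical range in a sector of half-angle less than $\pi/2$. This holds in strongly concave-convex minimax optimization, in linear stochastic approximation with a symmetric positive semidefinite slow matrix, in Lagrangian optimization, and in the control of strongly monotone games, which need not have a potential. We show that the unmodified iteration then attains the rate $\OO(k^{-2/3+\epsilon})$ with dimension-free constants. It does so even with step sizes of the same order, if their ratio is a small enough constant. No deterministic step sizes in $[0,1]$ give a better worst-case exponent over this class. The main tool is a maximal regularity inequality for nonlinear sectorial operators, which bounds the residual along an inexact trajectory by a weighted square norm of the errors.
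\end{abstract}

\section{Introduction}
Stochastic approximation (SA) solves fixed point equations from noisy evaluations. When the unknown has two blocks and one of them has to equilibrate to the other, the standard method is the two-time-scale iteration \cite{Borkar}
\begin{equation}\label{iter}
\begin{aligned}
x_{k+1}&=\PP_\XX\big(x_k+\alpha_k(f(x_k,y_k)-x_k+M_{k+1})\big),\\
y_{k+1}&=y_k+\beta_k(g(x_k,y_k)-y_k+M'_{k+1}).
\end{aligned}
\end{equation}
The sequences $M_{k+1}$ and $M'_{k+1}$ are noise, and $\PP_\XX$ projects onto a closed convex set, possibly the whole space. If $f(\cdot,y)$ is contractive, the fast iterate follows an equilibrium $x^*(y_k)$. The slow iterate then performs an inexact Krasnoselskii-Mann (KM) iteration for $h(y)=g(x^*(y),y)$.

Chandak \cite{Chandak} observed that $h$ is only non-expansive in several basic problems, and proved the bound $\EE\|h(y_k)-y_k\|^2=\OO(k^{-1/4+\epsilon})$ in that case. The proof needs square-summable step sizes with $\beta_k^2\le\alpha_k^3$. In the experiments of that paper, however, the fastest step sizes violate these requirements, and one of the fastest choices has $\alpha_k$ and $\beta_k$ of the same order. This leaves two questions. How fast is \eqref{iter} on the problems that motivate it? And do these problems need a growing separation of time-scales at all?

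The fast iterate causes two errors in the slow update. One is a fluctuation of size $\sqrt{\alpha_k}$, which a nonlinear $g$ turns into a bias. The other is a lag, equal to about $\beta_k/\alpha_k$ times the slow residual. For a general non-expansive $h$, such as a small rotation, both errors can build up over long periods. We show that this does not happen when $I-h$ is \emph{sectorial}, meaning that the skew part of its Jacobian is bounded by some multiple of the symmetric part. The multiple can be arbitrarily large.

The paper contributes the following.
\begin{enumerate}
\item For sectorial $I-h$ and step sizes of orders $k^{-\af}$ and $k^{-\bfr}$ with $0<\af<\bfr<1$, the last-iterate mean square error is $\OO(k^{-\min\{\af,2(1-\bfr)\}})$ up to logarithms. If $\af+2\bfr>2$, there is no logarithm, the noise variance may grow with the iterates, and $y_k$ converges almost surely. Otherwise we assume bounded variance. The best resulting rate is $\OO(k^{-2/3+\epsilon})$.
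\item Under the same assumptions, the exponent is attained up to any $\epsilon>0$ when $\af=\bfr$, provided the constant ratio $\beta_k/\alpha_k$ is small enough.
\item The exponent $\min\{\af,2(1-\bfr)\}$ is exact in the worst case. Moreover, no deterministic step sizes in $[0,1]$ improve on $2/3$, even if they depend on the horizon.
\item We prove a maximal regularity inequality for nonlinear sectorial operators. Its validity under all linear changes of variables characterizes these operators.
\item We verify the sector condition for the three applications in \cite{Chandak} and for the game control scheme of \cite{Game}. In each case the rate improves from $\OO(k^{-1/4+\epsilon})$ to $\OO(k^{-2/3+\epsilon})$ through the choice of step sizes alone.
\end{enumerate}

\subsection{Related Work}
For contractive mappings in both time-scales, finite-time bounds appear in \cite{Doan,Chandak-1k}. Step sizes of the same order are treated in \cite{Chandak-1k}, and in \cite{Shen} when $x^*(\cdot)$ is smooth. We take from \cite{Bravo,Chandak,Chandak-1k} the device of subtracting an averaged noise sequence from the slow iterate. The bias that a nonlinearity extracts from the fast fluctuations is used for lower bounds in the contractive case in \cite{Sarkar-phase,Lamouri}, and it is also an ingredient of our lower bound.

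Besides \cite{Chandak,Game}, the closest work on the non-expansive case is by Sarkar and Aggarwal \cite{Sarkar}. They show with a planar rotation that the squared KM residual can be of order $1/\sum_{j<k}\beta_j$. They also obtain the rates $k^{-1/3+o(1)}$ and $k^{-1/2+o(1)}$, without a sector condition, for modified algorithms that use regularization and derivative information. Tamizholi, Chandak and Singh \cite{Tamizholi} give last-iterate bounds for single-time-scale non-expansive SA that are optimal up to logarithms, and list the two-time-scale case as open. For convex-concave problems, algorithms based on recursive anchoring reach a squared gradient norm of order $1/k$ up to logarithms \cite{RAIN}. Our subject is the plain iteration \eqref{iter}.

Maximal $L^2$ regularity is the property that $\dot z+T(z)=e$ with $e\in L^2$ forces $T(z)\in L^2$. It is due to de Simon \cite{deSimon} for linear generators of analytic semigroups, with weighted versions in \cite{Auscher}, and to Br\'ezis \cite{Brezis} for gradients of convex functions. The first proof uses linearity and the second uses a potential, and our operators have neither. Our sector condition is the infinitesimal form of the angle-boundedness of Br\'ezis and Browder \cite{BB}. To our knowledge, the smoothing effect for \emph{exact} flows of angle-bounded operators goes back to Baillon; see \cite{Brezis-ICM}. Testing a parabolic equation against a function that is nonlocal in time goes back to Kaplan \cite{Kaplan}.

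\subsection{Outline and Notation}
Section \ref{sec:main} states the assumptions and results. Section \ref{sec:outline} outlines the proofs, Section \ref{sec:app} gives the applications, and Section \ref{sec:conc} concludes. Complete proofs are in the appendices. All norms are Euclidean, and $u_k\asymp v_k$ means that $u_k/v_k$ lies between two positive constants.

\section{Sectorial Mappings in the Slower Time-Scale}\label{sec:main}
Consider \eqref{iter} with $x_k\in\RR^{d_1}$, $y_k\in\RR^{d_2}$ and a non-empty closed convex set $\XX\subseteq\RR^{d_1}$. The first four assumptions follow \cite{Chandak}. They cover its projected and unprojected variants together.

\begin{assumption}\label{A1}
For some $\mu\in[0,1)$, we have $\|f(x_1,y)-f(x_2,y)\|\le\mu\|x_1-x_2\|$ for all $x_1,x_2,y$.
\end{assumption}
Let $x^*(y)$ be the unique fixed point of $\PP_\XX(f(\cdot,y))$. Define the reduced mapping and the residual operator by
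\[
h(y)=g(x^*(y),y),\qquad T(y)=y-h(y).
\]
\begin{assumption}\label{A2}
The mapping $h$ is non-expansive, and $\Ystar=\{y\mid T(y)=0\}$ is non-empty.
\end{assumption}
Thus $T$ is monotone and $2$-Lipschitz. We fix a point $y^*\in\Ystar$.
\begin{assumption}\label{A3}
For all $x_1,x_2,y_1,y_2$,
\[
\|f(x_1,y_1)-f(x_2,y_2)\|+\|g(x_1,y_1)-g(x_2,y_2)\|\le L(\|x_1-x_2\|+\|y_1-y_2\|).
\]
\end{assumption}
\begin{assumption}\label{A4}
With $\FF_k=\sigma(x_0,y_0,M_i,M'_i,\ i\le k)$, we have $\EE[M_{k+1}\mid\FF_k]=0$, $\EE[M'_{k+1}\mid\FF_k]=0$, and
\[
\EE[\|M_{k+1}\|^2+\|M'_{k+1}\|^2\mid\FF_k]\le\cc(1+\|x_k\|^2+\|y_k\|^2).
\]
\end{assumption}
We say that the noise has \emph{bounded variance} if the right-hand side can be replaced by $\cc$. Our additional assumption uses the following notion.

\begin{definition}\label{def:sector}
Let $\theta\in[0,\pi/2)$. A Lipschitz monotone operator $T:\RR^d\to\RR^d$ is $\theta$-sectorial if, at almost every point, its Jacobian $J$ satisfies
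\begin{equation}\label{sector}
|\ip{Ju}{v}-\ip{Jv}{u}|\le\tan\theta\,\big(\ip{Ju}{u}+\ip{Jv}{v}\big)\qquad\text{for all }u,v\in\RR^d.
\end{equation}
\end{definition}
Equivalently, the complex numerical range of $J$ lies in the closed sector of half-angle $\theta$ around the positive real axis. Gradients of smooth convex functions are $0$-sectorial. Condition \eqref{sector} is a family of linear inequalities in $J$, so it holds almost everywhere exactly when it holds in the sense of distributions. It is therefore preserved by mollification and by uniform convergence to a Lipschitz limit.

\begin{assumption}\label{A5}
The operator $T=I-h$ is $\theta$-sectorial for some $\theta<\pi/2$.
\end{assumption}
This restricts only the reduced mapping. The coupling between the time-scales remains an arbitrary Lipschitz one.

\begin{assumption}\label{A6}
The step sizes are $\alpha_k=\alpha/(k+K)^{\af}$ and $\beta_k=\beta/(k+K)^{\bfr}$, where $0<\af\le\bfr<1$, $\alpha,\beta>0$ and $K\ge1$.
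\end{assumption}

We measure the error of both iterates by
\[
\Err_k=\EE\|x_k-x^*(y_k)\|^2+\EE\|h(y_k)-y_k\|^2 .
\]
In the theorem below, $C$ depends only on $\mu,L,\cc,\theta$, the step size parameters, an upper bound on $\|x_0\|+\|y_0\|+\|y^*\|+\|x^*(y^*)\|$, and, in part b), on $\epsilon$. In particular, it does not depend on $d_1$ or $d_2$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{A1}--\ref{A4}, \ref{A5} and \ref{A6} hold. Suppose that $\af+2\bfr>2$ or that the noise has bounded variance.
\begin{enumerate}[label=\alph*)]
\item If $\af<\bfr$, then for all $k\ge2$,
\[
\Err_k\le C\cdot
\begin{cases}
k^{-2(1-\bfr)}&\text{if }\af+2\bfr>2,\\
k^{-\af}\log^2k&\text{if }\af+2\bfr=2,\\
k^{-\af}\log k&\text{if }\af+2\bfr<2.
\end{cases}
\]
\item For each $\epsilon\in(0,1)$ there is $\bar r>0$, depending only on $\mu,L,\theta,\epsilon$, with the following property. If $\af=\bfr$ and $\beta/\alpha\le\bar r$, then $\Err_k\le Ck^{-\min\{\af,2(1-\af)\}+\epsilon}$ for all $k\ge1$.
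\item If $\af<\bfr$ and $\af+2\bfr>2$, then $y_k$ converges almost surely to a random point $y_\infty\in\Ystar$. If also $\af>1/2$, then $x_k\to x^*(y_\infty)$ almost surely.
\end{enumerate}
\end{theorem}

\subsubsection*{Best Rate and Step Size Choice}
For small $\epsilon>0$, the choice $\af=2/3$, $\bfr=2/3+\epsilon/2$ gives $\Err_k=\OO(k^{-2/3+\epsilon})$. This holds for all $\alpha,\beta>0$ and under the general noise of Assumption \ref{A4}, so it needs no knowledge of $\theta$, $\mu$ or $L$. By part b), the same rate holds for $\af=\bfr=2/3+\epsilon/4$ and a small constant ratio.

The step sizes allowed in \cite{Chandak} satisfy $\af>1/2$ and $2\bfr\ge3\af$, hence $\af+2\bfr>2$. For each of them, part a) doubles the exponent $1-\bfr$ proved there. Under bounded variance, the theorem also covers the two pairs that did best in the experiments of \cite{Chandak}: $(\af,\bfr)=(0.4,0.6)$ and, with a small ratio, $(0.5,0.5)$. Table \ref{tab} compares the rates.

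\begin{table}[ht]
\centering\small
\caption{Mean square residual after $k$ samples for a contractive fast mapping and a non-expansive slow mapping.}\label{tab}
\medskip
\begin{tabular}{|l|l|l|}
\hline
Algorithm & Main additional requirement & Rate\\
\hline
Iteration \eqref{iter} \cite{Chandak} & none & $\OO(k^{-1/4+\epsilon})$\\
Nested, regularized, corrected \cite{Sarkar} & smoothness, preconditioner oracle & $\OO(k^{-1/3+\epsilon})$\\
Single loop, regularized, corrected \cite{Sarkar} & smoothness, derivative oracle & $\OO(k^{-1/2+\epsilon})$\\
Iteration \eqref{iter} (Theorem \ref{thm:main}) & $T$ sectorial & $\OO(k^{-2/3+\epsilon})$\\
\hline
\end{tabular}
\end{table}

\subsection{Lower Bounds}
Write $t_k=1+\sum_{j<k}\beta_j$. In the next theorem, an \emph{instance} consists of mappings, noise and an initial point that satisfy Assumptions \ref{A1}--\ref{A4} with $\mu=0$, $L=3$, $\XX=\RR^{d_1}$ and $d_1,d_2\le2$. The noise variance is at most $1$, $y^*=0$, $x^*(y^*)=0$, and $\|x_0\|,\|y_0\|\le1$.

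\begin{theorem}\label{thm:lower}
\begin{enumerate}[label=\alph*)]
\item For each $N\ge1$ there is an instance with $\theta=0$ such that, for all deterministic sequences $\alpha_k,\beta_k\in[0,1]$,
\[
\EE\|h(y_N)-y_N\|^2\ge2^{-10}N^{-2/3}.
\]
\item For each $N\ge1$ and all deterministic $\alpha_k,\beta_k\in[0,1]$ with $\alpha_k$ non-increasing, there is an instance with $\theta=0$ such that $\Err_N\ge\alpha_N/2+1/(16t_N^2)$. In this instance, \eqref{iter} is gradient descent ascent on a strongly concave-convex quadratic.
\item For each $r>0$ there is a noiseless linear instance, sectorial with an angle depending on $r$, such that $\|h(y_k)-y_k\|\to\infty$ whenever $\beta_k=r\alpha_k\ge0$ and $\sum_k\alpha_k=\infty$.
\end{enumerate}
\end{theorem}
Part a) shows that $2/3$ is the optimal worst-case exponent. It includes schedules that anneal the step sizes or imitate nested loops. Part b) shows that $\min\{\af,2(1-\bfr)\}$ is the exact worst-case exponent of $\Err_k$. Part c) shows that the threshold $\bar r$ cannot be independent of $\theta$, so Theorem \ref{thm:main} b) needs a bound on the angle.

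\subsection{Maximal Regularity}
Theorem \ref{thm:main} rests on the following deterministic inequality. Its constant depends on neither the dimension nor the Lipschitz constant of $T$.

\begin{theorem}\label{thm:mr}
Let $T:\RR^d\to\RR^d$ be Lipschitz and monotone.
\begin{enumerate}[label=\alph*)]
\item Suppose that $T$ is $\theta$-sectorial and $T(y^*)=0$. Let $z:[0,\tau]\to\RR^d$ be any Lipschitz path, and put $e=\dot z+T(z)$. Then, for every $m>0$,
\begin{equation}\label{mr}
\frac1m\int_{\max\{0,\tau-m\}}^{\tau}\big(\|\dot z\|^2+\|T(z)\|^2\big)dt
\le\Gamma\left(\frac{\|T(z(0))\|\,\|z(0)-y^*\|}{\tau+m}+\int_0^\tau\frac{\|e(t)\|^2}{\tau-t+m}\,dt\right),
\end{equation}
where $\Gamma$ depends only on $\theta$.
\item The operator $T$ is sectorial for some angle less than $\pi/2$ if and only if \eqref{mr} holds, with one constant $\Gamma$ and with $y^*=0$, for all the operators
\[
T_{y,P}(w)=P^\top\big(T(y+Pw)-T(y)\big),\qquad y\in\RR^d,\ P\in\RR^{d\times2}.
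\]
\end{enumerate}
\end{theorem}
The choice $m=\tau$ is maximal $L^2$ regularity. The choice $m=1$ controls the end of the path: errors of size $\delta$ that persist for time $\tau$ add only $\OO(\delta^2\log\tau)$ to the squared residual. The usual theory of inexact KM iterations asks for $\sum_k\beta_k\|e_k\|<\infty$ \cite{Liang}. For the residuals of a sectorial operator, square-summable errors are enough.

\begin{corollary}\label{cor:km}
Let $h$ be non-expansive with $h(y^*)=y^*$, and let $I-h$ be $\theta$-sectorial. There are $\bar\beta,\Gamma>0$, depending only on $\theta$, such that every sequence $y_{k+1}=y_k+\beta_k(h(y_k)-y_k+e_k)$ with $0<\beta_k\le\bar\beta$ satisfies
\[
\sum_{k<n}\beta_k\|h(y_k)-y_k\|^2\le\Gamma\Big(\|y_0-y^*\|^2+\sum_{k<n}\beta_k\|e_k\|^2\Big)\qquad\text{for all }n.
\]
\end{corollary}

\section{Proof Outline}\label{sec:outline}
From now on, $\eta\in(0,1/2)$ is an auxiliary parameter. Constants written $\Gamma$ depend at most on $\mu,L,\theta,\eta$. Constants written $C$ may also depend on the other quantities listed before Theorem \ref{thm:main}. Both may change from line to line.

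The first step concerns a path viewed backwards from its endpoint. With $s$ denoting the time remaining, an exact trajectory satisfies $p'(s)=T(p(s))$.

\begin{lemma}\label{lem:core}
Let $T$ be $\theta$-sectorial with $T(y^*)=0$. Let $p:[0,\infty)\to\RR^d$ be Lipschitz, with $p(s)=p(0)+sT(p(0))$ for all small $s$ and $p(s)=y^*$ for all large $s$. Then, with $\Gamma$ depending only on $\theta$,
\[
\|T(p(0))\|^2+\int_0^\infty\|p'(4s)-p'(s)\|^2\,\frac{ds}{s}\le\Gamma\int_0^\infty\|p'(s)-T(p(s))\|^2\,\frac{ds}{s}.
\]
\end{lemma}
For a gradient, one would differentiate the potential along the path. In place of a potential, we attach a surface to the path by solving a \emph{linear} elliptic equation on a strip. Condition \eqref{sector} gives a sign to an exact differential form on this surface, and Green's theorem turns that sign into an inequality along the path. The rest is Fourier analysis in the variable $\log s$. Theorem \ref{thm:mr} follows by extending the given path at both ends.

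Averaging \eqref{mr} over the window length and the starting time gives a form with the same weight on both sides.

\begin{lemma}\label{lem:weight}
Let $T$ be $\theta$-sectorial and $2$-Lipschitz with $T(y^*)=0$. Let $\tau\ge2$, let $z:[1,\tau]\to\RR^d$ be Lipschitz, and put $e=\dot z+T(z)$ and $\omega(t)=\big(t/(\tau+1-t)\big)^{1-\eta}$. Then
\[
\int_1^\tau\omega\,\big(\|\dot z\|^2+\|T(z)\|^2\big)dt\le\Gamma\Big(\tau^{\eta-1}\|z(1)-y^*\|^2+\int_1^\tau\omega\,\|e\|^2dt\Big).
\]
\end{lemma}

We now turn to \eqref{iter}. Let $r_k=\beta_k/\alpha_k$ and $\kappa=\af/(1-\bfr)$. Then $t_k\asymp(k+1)^{1-\bfr}$ and $\alpha_k\asymp t_k^{-\kappa}$, and $\af+2\bfr>2$ means $\kappa>2$. We work under the normalization
\begin{equation}\label{normal}
\alpha_k\le1/2\quad\text{and}\quad r_k\le\bar r\le1\qquad\text{for all }k\ge0,
\end{equation}
and allow a random initial point with $\EE[\|x_0\|^2+\|y_0\|^2]\le C$. The proof of Theorem \ref{thm:main} reaches this situation by discarding finitely many steps.

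As in \cite{Bravo,Chandak}, let $U_0=0$, $U_{k+1}=(1-\beta_k)U_k+\beta_kM'_{k+1}$ and $z_k=y_k-U_k$. Then
\[
z_{k+1}=z_k+\beta_kv_k,\qquad v_k=g(x_k,y_k)-z_k .
\]
Let $z(t)$ be the piecewise linear path with $z(t_k)=z_k$, and let $e=\dot z+T(z)$. Define
\[
\Delta_k=x_k-x^*(z_k),\qquad u_k=\EE\|v_k\|^2,\qquad \sigma_k^2=1+\max_{j\le k}\EE\big[\|M_{j+1}\|^2+\|M'_{j+1}\|^2\big].
\]
The next lemma splits the tracking error into a fluctuation and a lag $\ell_k$.

\begin{lemma}\label{lem:track}
Let Assumptions \ref{A1}--\ref{A4} and \ref{A6} hold, together with \eqref{normal}. Put $c=(1-\mu)/4$ and $\Gamma_0=2L^2/(1-\mu)^3$, and define
\[
\ell_0=0,\qquad\ell_{k+1}=(1-2c\alpha_k)\ell_k+\Gamma_0\alpha_kr_k^2u_k .
\]
Then, for all $k$ and $t\in(t_k,t_{k+1})$,
\[
\EE\|U_k\|^2\le C\beta_k\sigma_k^2,\qquad
\EE\|\Delta_k\|^2\le C\alpha_k\sigma_k^2+\ell_k,\qquad
\EE\|e(t)\|^2\le C\alpha_k\sigma_k^2+\Gamma(\ell_k+r_k^2u_k).
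\]
\end{lemma}
Lemma \ref{lem:weight} bounds the velocity by the error. Lemma \ref{lem:track} bounds the lag part of the error by $\bar r$ times the velocity. For small $\bar r$, the two combine in a small-gain argument.

\begin{lemma}\label{lem:first}
There is $\bar r>0$, depending only on $\mu,L,\theta,\eta$, such that the following holds under the hypotheses of Theorem \ref{thm:main} and \eqref{normal}. With $\Theta_k=t_k^{-2}+t_k^{-\kappa}$,
\[
\sigma_k^2\le Ct_k^{\eta},\qquad\Err_k+u_k\le Ct_k^{3\eta}\Theta_k,\qquad\ell_k\le Cr_kt_k^{3\eta}\Theta_k .
\]
\end{lemma}
This gives part b) of Theorem \ref{thm:main}. When $\af<\bfr$, the factor $r_k$ decays polynomially and the lag becomes negligible. A second application of \eqref{mr}, with $m=1$, then removes the loss $t_k^{3\eta}$.

\section{Applications}\label{sec:app}
In this section $\epsilon\in(0,2/3)$, and the step sizes satisfy Assumption \ref{A6} with $\af=2/3$ and $\bfr=2/3+\epsilon/2$. The noise satisfies Assumption \ref{A4}. The proofs are in Appendix \ref{app:app}.

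\subsection{Minimax Optimization}
For the problem $\min_y\max_{x\in\XX}H(x,y)$, two-time-scale stochastic gradient descent ascent is
\[
x_{k+1}=\PP_\XX\big(x_k+\alpha_k(\nabla_xH(x_k,y_k)+M_{k+1})\big),\qquad
y_{k+1}=y_k+\beta_k(-\nabla_yH(x_k,y_k)+M'_{k+1}).
\]
\begin{corollary}\label{cor:minimax}
Let $H:\RR^{d_1}\times\RR^{d_2}\to\RR$ have a Lipschitz gradient, and be strongly concave in $x$ (uniformly in $y$) and convex in $y$. Suppose that $\Phi(y)=\max_{x\in\XX}H(x,y)$ has a minimizer. Then $(x_k,y_k)$ converges almost surely to a saddle point, and $\EE\|\nabla\Phi(y_k)\|^2=\OO(k^{-2/3+\epsilon})$.
\end{corollary}

\subsection{Linear Stochastic Approximation}
Consider
\[
x_{k+1}=x_k+\alpha_k(b_1-A_{11}x_k-A_{12}y_k+M_{k+1}),\qquad
y_{k+1}=y_k+\beta_k(b_2-A_{21}x_k-A_{22}y_k+M'_{k+1}).
\]
Assumption \ref{A4} allows the matrices themselves to be observed with noise.
\begin{corollary}\label{cor:linear}
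Suppose that $A_{11}+A_{11}^\top$ is positive definite, that $S=A_{22}-A_{21}A_{11}^{-1}A_{12}$ is symmetric positive semidefinite, and that the system $A_{i1}x+A_{i2}y=b_i$, $i=1,2$, is solvable. Then $(x_k,y_k)$ converges almost surely to a solution, and $\EE\|A_{i1}x_k+A_{i2}y_k-b_i\|^2=\OO(k^{-2/3+\epsilon})$ for $i=1,2$.
\end{corollary}
The constant does not involve the smallest non-zero eigenvalue of $S$.

\subsection{Lagrangian Optimization and Game Control}
Let $F:\RR^{d_1}\to\RR^{d_1}$ be $\rho$-strongly monotone and $L_F$-Lipschitz, let $A\ne0$, and consider
\begin{equation}\label{game}
x_{k+1}=\PP_\XX\big(x_k+\alpha_k(-F(x_k)-A^\top y_k+M_{k+1})\big),\qquad y_{k+1}=y_k+\beta_k(Ax_k-b_0).
\end{equation}
When $F$ is a gradient, this is the Lagrangian method studied in \cite{Chandak}. In general it is the scheme of \cite{Game}, where players run gradient play and a manager adjusts prices $y_k$ to enforce $Ax=b_0$. Here $x^*(y)$ is the equilibrium at prices $y$. The slow operator need not be a gradient, but it is always sectorial.

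\begin{lemma}\label{lem:game}
The operator $y\mapsto b_0-Ax^*(y)$ is $(\rho/\|A\|^2)$-co-coercive. It is $\theta$-sectorial with $\tan\theta=\max\{2,L_F/\rho\}$, for every $A$ and $\XX$.
\end{lemma}
Thus the projection, which can destroy contractivity in the slower time-scale \cite{Chandak}, does not destroy the sector condition.

\begin{corollary}\label{cor:game}
Suppose that $Ax^*(y)=b_0$ for some $y$. Then the iterates of \eqref{game} converge almost surely to a pair $(x^*(y_\infty),y_\infty)$ with $Ax^*(y_\infty)=b_0$, and $\EE\|Ax_k-b_0\|^2=\OO(k^{-2/3+\epsilon})$.
\end{corollary}

\section{Conclusion}\label{sec:conc}
For sectorial slow operators, the optimal worst-case exponent of two-time-scale SA is $2/3$, and it can be approached with a constant ratio of step sizes. The reason is that errors passed from the faster time-scale enter the residual through a weighted square norm. We have not determined whether the logarithms in Theorem \ref{thm:main} a), or the loss $\epsilon$ in part b), are necessary. Our lower bound for arbitrary schedules uses a non-smooth $g$, so such schedules might do better on smoother subclasses. Markovian noise is another natural extension.

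\appendix
\section{Proofs for Maximal Regularity}

\subsection{Proof for Lemma \ref{lem:core}}
Extend $p$ affinely to $s<0$ and mollify it with an even kernel. This keeps the hypotheses and changes $p$ only on a compact subset of $(0,\infty)$. There, the mollified paths converge uniformly and their derivatives converge in $L^2$. We may therefore assume that $p$ is smooth. Set
\[
\gamma=\min\{1,\cot\theta\},\qquad v=T(p(0)),\qquad V(\xi)=p'(e^\xi),\qquad E(\xi)=T(p(e^\xi))-V(\xi),
\]
with $\gamma=1$ if $\theta=0$. The integral on the right-hand side of the lemma is $\|E\|_2^2$, where $\|\cdot\|_2$ is the norm of $L^2(\RR)$.

The function $V$ equals $v$ near $-\infty$ and vanishes near $+\infty$. For $\re w<0$, let
\[
\widetilde V(w)=\int e^{-w\xi}V(\xi)\,d\xi=\frac1w\int e^{-w\xi}V'(\xi)\,d\xi .
\]
Since $V'$ is smooth and compactly supported, $\widetilde V$ extends to the plane with at most a simple pole at $0$, of residue $-v$. In vertical strips it decays faster than every power of $|\im w|$.

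\subsubsection*{An extension to a strip}
For $-1\le\re w\le\gamma^2/16$, we have $\re(\gamma^2/4-w-w^2)\ge\gamma^2/8$. Let $q=q(w)$ be the principal square root of $\gamma^2/4-w-w^2$, so that $\re q\ge\gamma/\sqrt8$. For $\zeta\in[0,\gamma]$, define
\[
G(\zeta,w)=e^{-\gamma\zeta/2}\,\frac{\sinh(q(\gamma-\zeta))}{\sinh(q\gamma)},\qquad
\Lambda(w)=\gamma w-\partial_\zeta G(0,w)=\gamma w+\frac\gamma2+q\coth(q\gamma).
\]
Then $G(0,w)=1$, $G(\gamma,w)=0$ and $\partial_\zeta^2G+\gamma\partial_\zeta G+(w^2+w)G=0$. The functions $G$, its $\zeta$-derivatives and $\Lambda$ are analytic in $w$ and grow at most polynomially on this range. The partial fraction expansion of $\coth$ reads
\begin{equation}\label{coth}
q\coth(q\gamma)=\frac1\gamma+\frac2\gamma\sum_{n\ge1}\frac{q^2}{q^2+\lambda_n},\qquad\lambda_n=\frac{n^2\pi^2}{\gamma^2}.
\end{equation}
Every summand has positive real part. Hence $\re\Lambda(w)\ge1/\gamma-\gamma/2\ge1/2$, and we can define
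\[
\Psi(\xi,\zeta)=\frac1{2\pi i}\int_{\re w=-1}e^{w\xi}\,\frac{G(\zeta,w)}{\Lambda(w)}\,\widetilde V(w)\,dw,\qquad\psi(\xi)=\Psi(\xi,0).
\]
The function $\Psi$ is smooth and $\RR^d$-valued on $\RR\times[0,\gamma]$, and
\begin{equation}\label{pde}
\Psi_{\xi\xi}+\Psi_{\zeta\zeta}+\Psi_\xi+\gamma\Psi_\zeta=0,\qquad\Psi(\xi,\gamma)=0,\qquad(\gamma\Psi_\xi-\Psi_\zeta)(\xi,0)=V(\xi).
\end{equation}
By its definition, $\Psi$ and its gradient are $\OO(e^{-\xi})$. Moving the contour to $\re w=\gamma^2/16$ shows that $\Psi(\xi,\zeta)-vG(\zeta,0)/\Lambda(0)$ and its gradient are $\OO(e^{\gamma^2\xi/16})$. Both estimates are uniform in $\zeta$. In particular,
\[
\psi(-\infty)=v/\Lambda(0),\qquad\psi(+\infty)=0,\qquad\psi'\in L^1\cap L^2 .
\]

The first equation in \eqref{pde} is the compatibility condition for the system
\[
Y_\xi=e^\xi(\gamma\Psi_\xi-\Psi_\zeta),\qquad Y_\zeta=e^\xi(\Psi_\xi+\gamma\Psi_\zeta).
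\]
By the last equation in \eqref{pde}, this system has a solution with $Y(\xi,0)=p(e^\xi)$. Integrating $Y_\zeta$ shows that $Y$ is bounded and that $Y(\xi,\zeta)\to p(0)$ as $\xi\to-\infty$, uniformly in $\zeta$.

\subsubsection*{Use of the sector condition}
Let $T_\delta$ be a mollification of $T$, and let $J$ be its Jacobian at $Y(\xi,\zeta)$. Monotonicity, \eqref{sector} and $\gamma\tan\theta\le1$ give
\begin{align*}
&\partial_\zeta\ip{T_\delta(Y)}{\Psi_\xi}-\partial_\xi\ip{T_\delta(Y)}{\Psi_\zeta}
=\ip{JY_\zeta}{\Psi_\xi}-\ip{JY_\xi}{\Psi_\zeta}\\
&\qquad=e^\xi\Big(\ip{J\Psi_\xi}{\Psi_\xi}+\ip{J\Psi_\zeta}{\Psi_\zeta}+\gamma\big(\ip{J\Psi_\zeta}{\Psi_\xi}-\ip{J\Psi_\xi}{\Psi_\zeta}\big)\Big)\ge0 .
\end{align*}
Integrate over $[-n,n]\times[0,\gamma]$ and let $n\to\infty$. The side $\zeta=\gamma$ contributes nothing, because $\Psi_\xi=0$ there. The contribution of the side $\xi=n$ tends to zero. That of the side $\xi=-n$ tends to $-\ip{T_\delta(p(0))}{\psi(-\infty)}$. Letting also $\delta\to0$, we obtain
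\begin{equation}\label{iqc}
\int\ip{V+E}{\psi'}\,d\xi+\frac{\|v\|^2}{\Lambda(0)}\le0 .
\end{equation}

\subsubsection*{Fourier analysis in logarithmic time}
Let $\mathcal N$ be the Fourier multiplier with symbol $n(\nu)=(\Lambda(i\nu)-\Lambda(0))/(i\nu)$. Since $\Lambda$ is analytic at $0$ and $\Lambda(i\nu)=\OO(1+|\nu|)$, the symbol is bounded by a constant depending only on $\gamma$. The transform of $\psi'$ is $w\widetilde V/\Lambda$, which has no pole, so its contour can be moved to the imaginary axis. This gives
\begin{equation}\label{decomp}
V=\Lambda(0)\psi+\mathcal N\psi' .
\end{equation}
At $w=i\nu$, we have $\im q^2=-\nu$ and $|q^2+\lambda_n|\ge\lambda_n$. So \eqref{coth} yields
\[
\re n(\nu)=\frac{\im\Lambda(i\nu)}{\nu}=\gamma-\frac2\gamma\sum_{n\ge1}\frac{\lambda_n}{|q^2+\lambda_n|^2}\ge\gamma-\frac2\gamma\sum_{n\ge1}\frac1{\lambda_n}=\frac{2\gamma}3 .
\]
By \eqref{decomp} and Plancherel's theorem,
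\[
\int\ip V{\psi'}\,d\xi\ge-\frac{\|v\|^2}{2\Lambda(0)}+\frac{2\gamma}3\|\psi'\|_2^2 .
\]
Combining this with \eqref{iqc}, we get
\[
\frac{\|v\|^2}{2\Lambda(0)}+\frac{2\gamma}3\|\psi'\|_2^2\le\|E\|_2\|\psi'\|_2 .
\]
Hence $\|\psi'\|_2+\|v\|\le\Gamma\|E\|_2$. Finally, \eqref{decomp} gives
\[
\|V(\cdot+\log4)-V\|_2\le\Lambda(0)\log4\,\|\psi'\|_2+2\|\mathcal N\psi'\|_2\le\Gamma\|E\|_2 .
\]
The square of the left-hand side is the integral on the left of the lemma.\qed

\subsection{Proof for Theorem \ref{thm:mr}}
\emph{a).} Write $T_0=\|T(z(0))\|$ and $R_0=\|z(0)-y^*\|$, and let $B$ be the expression in parentheses on the right of \eqref{mr}. Let $L_T$ be a Lipschitz constant of $T$, and let $\mathcal J_\lambda=(I+\lambda T)^{-1}$.

We use these standard facts \cite{Brezis}. The norm of $T$ is non-increasing along solutions of $\dot z=-T(z)$. The resolvent $\mathcal J_\lambda$ is firmly non-expansive and fixes $y^*$, and $\|T(\mathcal J_\lambda y)\|\le\|T(y)\|$. It follows that
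\begin{equation}\label{resolvent}
\|T(\mathcal J_\lambda z(0))\|\le\min\{T_0,R_0/\lambda\},\qquad
\|\mathcal J_\lambda y-\mathcal J_{\lambda'}y\|\le|\lambda-\lambda'|\,\|T(\mathcal J_\lambda y)\| .
\end{equation}
The second bound holds because $\mathcal J_\lambda y=\mathcal J_{\lambda'}\big(y+(\lambda'-\lambda)T(\mathcal J_\lambda y)\big)$.

Let $\varphi(t)$, $t\ge\tau$, solve $\dot\varphi=-T(\varphi)$ with $\varphi(\tau)=z(\tau)$. Take $m'\in\{m/2,m\}$, $\delta\in(0,m/4)$ and $n>0$. We extend $z$ to $(-\infty,\tau+m']$ and put $p(s)=z(\tau+m'-s)$. The pieces, and their contributions to $\int\|p'-T(p)\|^2ds/s$, are as follows.
\begin{itemize}
\item On $[\tau+m'-\delta,\tau+m']$, move at constant speed from $w=\varphi(\tau+m'-\delta)$ to $\mathcal J_\delta w$. Then $p(s)=p(0)+sT(p(0))$ for $s\le\delta$. The contribution is at most $L_T^2\delta^2\|T(z(\tau))\|^2$.
\item On $[\tau,\tau+m'-\delta]$, let $z=\varphi$. The contribution is zero.
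\item The given path on $[0,\tau]$ contributes $\int_0^\tau\|e\|^2/(\tau-t+m')\,dt$.
\item On $[-n,0]$, let $z(t)=\mathcal J_{-t}z(0)$. By \eqref{resolvent}, the contribution is at most
\[
\frac4{\tau+m'}\int_0^\infty\min\{T_0,R_0/\lambda\}^2d\lambda=\frac{8T_0R_0}{\tau+m'} .
\]
\item On $[-n-1,-n]$, move at constant speed from $y^*$ to $\mathcal J_nz(0)$, and let $z=y^*$ before that. The contribution is at most $(1+L_T)^2R_0^2/n$.
\end{itemize}
Lemma \ref{lem:core} applies to $p$, and the total is at most $16B+o(1)$ as $\delta\to0$ and $n\to\infty$.

With $m'=m/2$, the first term of the lemma gives $\|T(\varphi(\tau+m/2))\|^2\le\Gamma B$ in the limit. The same bound then holds at all later times. Now take $m'=m$. For $s\in[m/4,m/2]$, we have $p'(s)=T(\varphi(\tau+m-s))$, so $\|p'(s)\|^2\le\Gamma B$. The second term of the lemma gives $\int_m^{2m}\|p'\|^2ds/s\le\Gamma B+o(1)$. The interval $s\in[m,2m]$ corresponds to $t\in[\tau-m,\tau]$, so this bounds the term $\|\dot z\|^2$ in \eqref{mr}. For the other term, use $\|T(z)\|^2\le2\|\dot z\|^2+2\|e\|^2$ and the inequality $1/m\le2/(\tau-t+m)$ on this window.

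\emph{b).} If $T$ is smooth and $\theta$-sectorial, then so is $T_{y,P}$ by the chain rule. The Lipschitz case follows by mollification. Part a) then gives one direction.

Conversely, let $T$ be differentiable at $y$ with Jacobian $J$, and let $P$ have columns $u,v$. Split $P^\top JP=S+W$ into its symmetric and skew parts. Then $S$ is positive semidefinite, and
\[
\tr S=\ip{Ju}u+\ip{Jv}v,\qquad\|Ww\|=\tfrac12|\ip{Ju}v-\ip{Jv}u|\,\|w\|\quad\text{for all }w\in\RR^2 .
\]
Apply \eqref{mr} to $T_{y,P}$ with $m=\tau$ and $z(t)=\delta e^{-tW}w$, where $\|w\|=1$. Here $e=Sz+o(\delta)$. Divide by $\delta^2$, let $\delta\to0$, and then let $\tau\to\infty$. This gives $\|Ww\|^2\le\Gamma(\tr S)^2$, which is \eqref{sector} with $\tan\theta=2\sqrt\Gamma$.\qed

\subsection{Proof for Corollary \ref{cor:km}}
Interpolate $y_0,\dots,y_n$ linearly with time steps $\beta_k$. On the $k$-th step, the velocity is $v_k=e_k-T(y_k)$, and $\|e(t)\|\le\|e_k\|+2\beta_k\|v_k\|$. Inequality \eqref{mr} with $m=\tau$ gives
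\[
\sum_{k<n}\beta_k\|v_k\|^2\le\Gamma\Big(\|y_0-y^*\|^2+2\sum_{k<n}\beta_k\|e_k\|^2+8\bar\beta^2\sum_{k<n}\beta_k\|v_k\|^2\Big).
\]
Choose $\bar\beta$ with $16\Gamma\bar\beta^2\le1$, absorb the last sum, and use $\|T(y_k)\|\le\|v_k\|+\|e_k\|$.\qed

\section{Proofs Required for Theorem \ref{thm:main}}
For a path $z$ with $e=\dot z+T(z)$, write $R(t)=\|z(t)-y^*\|$. Monotonicity gives $\frac{d}{dt}R^2\le2R\|e\|$, and hence
\begin{equation}\label{fejer}
R(t)\le R(s)+\int_s^t\|e\|\qquad\text{for }s\le t .
\end{equation}

\subsection{Proof for Lemma \ref{lem:weight}}
Apply \eqref{mr} on $[s,\tau]$, multiply by $m^{\eta-1}$, and integrate over $m\ge1$. For $a\ge0$,
\[
\int_{\max\{1,a\}}^\infty m^{\eta-2}dm\ge(1+a)^{\eta-1},\qquad
\int_1^\infty\frac{m^{\eta-1}}{a+m}dm\le2\int_0^\infty\frac{m^{\eta-1}}{1+a+m}dm=\Gamma(1+a)^{\eta-1}.
\]
With $\chi(t)=(\tau+1-t)^{\eta-1}$, we obtain
\[
\int_s^\tau\chi\,\big(\|\dot z\|^2+\|T(z)\|^2\big)\le\Gamma\Big(\chi(s)\|T(z(s))\|R(s)+\int_s^\tau\chi\,\|e\|^2\Big).
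\]
Add the case $s=1$ to the integral of this inequality against $(1-\eta)s^{-\eta}ds$ over $[1,\tau]$. Since $\omega(t)=t^{1-\eta}\chi(t)$, the result is
\[
\int_1^\tau\omega\,\big(\|\dot z\|^2+\|T(z)\|^2\big)\le\Gamma\Big(\tau^{\eta-1}R(1)^2+\int_1^\tau\omega\,\|T(z)\|\frac Rt+\int_1^\tau\omega\,\|e\|^2\Big).
\]
By Young's inequality, the middle term can be replaced by $\int_1^\tau\omega R^2/t^2$, at the cost of a larger $\Gamma$.

It remains to bound this integral. By \eqref{fejer} and the Cauchy-Schwarz inequality,
\[
R(t)^2\le\Gamma t^{\eta/2}\Big(R(1)^2+\int_1^ts^{1-\eta/2}\|e(s)\|^2ds\Big).
\]
Splitting the range of integration at $\tau/2$ shows that, for $1\le s\le\tau$,
\[
\int_s^\tau\omega(t)\,t^{\eta/2-2}dt=\int_s^\tau t^{-1-\eta/2}\chi(t)\,dt\le\Gamma\tau^{\eta-1}s^{-\eta/2}.
\]
Fubini's theorem now gives
\[
\int_1^\tau\omega\,\frac{R^2}{t^2}\le\Gamma\tau^{\eta-1}\Big(R(1)^2+\int_1^\tau s^{1-\eta}\|e(s)\|^2ds\Big).
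\]
Since $\tau^{\eta-1}s^{1-\eta}\le\omega(s)$, the lemma follows.\qed

\subsection{Proof for Lemma \ref{lem:track}}
Let $\mu'=1-\mu$. The map $\PP_\XX\circ f$ is $\mu$-contractive in $x$ and $L$-Lipschitz in $y$, so $x^*(\cdot)$ is Lipschitz with constant $L_0=L/\mu'$. The vector $f(x^*(y),y)-x^*(y)$ is normal to $\XX$ at $x^*(y)$. Hence
\begin{equation}\label{fixed}
x^*(y)=\PP_\XX\big(x^*(y)+a(f(x^*(y),y)-x^*(y))\big)\qquad\text{for all }a\ge0 .
\end{equation}
We also use an elementary fact. Let $a_k$ be one of the two step size sequences, and let $c'\in(0,1]$ and $D\ge0$. If $w_{j+1}\le(1-c'a_j)w_j+Da_j^2$ for $j<k$, then $w_k\le C(|w_0|+D)a_k$. This follows by induction, because $a_j-a_{j+1}=o(a_j^2)$.

Since $\EE\|U_{k+1}\|^2\le(1-\beta_k)\EE\|U_k\|^2+\beta_k^2\sigma_k^2$ and $\sigma_k$ is non-decreasing, the fact gives the bound on $U_k$.

By \eqref{fixed} and the non-expansiveness of $\PP_\XX$, we have $\|x_{k+1}-x^*(z_k)\|\le\|D_k+\alpha_kM_{k+1}\|$, where
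\[
D_k=(1-\alpha_k)\Delta_k+\alpha_k\big(f(x_k,y_k)-f(x^*(z_k),z_k)\big).
\]
The vector $D_k$ is $\FF_k$-measurable, and $\|D_k\|\le(1-\mu'\alpha_k)\|\Delta_k\|+\alpha_kL\|U_k\|$. By convexity of the square,
\[
\|D_k\|^2\le(1-\mu'\alpha_k)\|\Delta_k\|^2+\alpha_kL^2\|U_k\|^2/\mu' .
\]
Next, $\|\Delta_{k+1}\|\le\|x_{k+1}-x^*(z_k)\|+L_0\beta_k\|v_k\|$. Apply $(a+b)^2\le a^2/(1-s)+b^2/s$ with $s=\mu'\alpha_k/2=2c\alpha_k$. Since $(1-2s)/(1-s)\le1-s$, we get
\begin{equation}\label{track}
\begin{aligned}
\EE[\|\Delta_{k+1}\|^2\mid\FF_k]\le{}&(1-2c\alpha_k)\|\Delta_k\|^2+\Gamma_0\alpha_kr_k^2\|v_k\|^2\\
&+\frac{2L^2}{\mu'}\alpha_k\|U_k\|^2+2\alpha_k^2\,\EE[\|M_{k+1}\|^2\mid\FF_k].
\end{aligned}
\end{equation}
The second line has expectation at most $C\alpha_k^2\sigma_k^2$. Applying the fact to $w_k=\EE\|\Delta_k\|^2-\ell_k$ gives the bound on $\Delta_k$.

Finally, for $t\in(t_k,t_{k+1})$,
\[
e(t)=\big(g(x_k,y_k)-h(z_k)\big)+\big(T(z(t))-T(z_k)\big).
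\]
So $\|e(t)\|\le L(\|\Delta_k\|+\|U_k\|)+2\beta_k\|v_k\|$. Since $2\beta_k\le r_k$, the last bound follows.\qed

\subsection{Proof for Lemma \ref{lem:first}}
By \eqref{fixed} at $y=y^*$ and Assumptions \ref{A3} and \ref{A4}, the quantity $1+\EE\|x_k-x^*(y^*)\|^2+\EE\|y_k-y^*\|^2$ grows by at most a factor $C$ per step. So all second moments are finite, and indices $k\le C$ can be absorbed into the constants. The Lipschitz properties also give
\begin{equation}\label{convert}
\Err_k+u_k\le C\big(\EE\|T(z_k)\|^2+\EE\|\Delta_k\|^2+\EE\|U_k\|^2\big).
\end{equation}

\subsubsection*{The small-gain step}
Fix $n$ with $\tau=t_n\ge2$. Let $\omega$ be the weight in Lemma \ref{lem:weight}, put $\omega_k=\omega(t_k)$, and define
\[
I_n=\int_1^\tau\omega\,\EE\big[\|\dot z\|^2+\|T(z)\|^2\big]dt,\qquad B_n=1+\tau^{1-\eta}\sum_{k<n}\beta_k\omega_k\alpha_k\sigma_k^2 .
\]
The weight is increasing, so $\sum_{k<n}\beta_k\omega_ku_k\le I_n$. Its logarithm is $2$-Lipschitz on $[1,\tau]$. Hence, if $\bar r\le c/4$, then $\omega_{k+1}\le(1+4\beta_k)\omega_k\le(1+c\alpha_k)\omega_k$ for $k<n$. The recursion for $\ell_k$ then gives
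\begin{equation}\label{lag}
\omega_{k+1}\ell_{k+1}\le(1-c\alpha_k)\omega_k\ell_k+2\Gamma_0r_k\beta_k\omega_ku_k .
\end{equation}
Multiply \eqref{lag} by $r_k\ge r_{k+1}$ and sum over $k<n$. The sum telescopes to $c\sum_{k<n}\beta_k\omega_k\ell_k\le2\Gamma_0\bar r^2I_n$. Lemma \ref{lem:track} therefore yields
\[
\int_1^\tau\omega\,\EE\|e\|^2\le C\tau^{\eta-1}B_n+\Gamma\bar r^2I_n .
\]
By Lemma \ref{lem:weight}, $I_n\le C\tau^{\eta-1}B_n+\Gamma\bar r^2I_n$ with a larger $\Gamma$. Fix $\bar r\le c/4$ so that $\Gamma\bar r^2\le1/2$. This choice depends only on $\mu,L,\theta,\eta$. We conclude that
\begin{equation}\label{gain}
I_n+\int_1^\tau\omega\,\EE\|e\|^2\le C\tau^{\eta-1}B_n .
\end{equation}

\subsubsection*{Bounds at time $n$}
Since $T$ is $2$-Lipschitz,
\begin{equation}\label{point}
\|T(z(\tau))\|^2\le8\int_{\tau-1}^\tau\big(\|\dot z\|^2+\|T(z)\|^2\big)dt ,
\end{equation}
and $\omega\ge\tau^{1-\eta}/4$ on $[\tau-1,\tau]$. Next, $r_j\prod_{j<i<n}(1-c\alpha_i)\le Cr_n$ for all $j<n$. Indeed, $r_j\le Cr_n$ if $j\ge n/2$, and otherwise the product decays faster than every power of $n$. Unrolling \eqref{lag} thus gives $\tau^{1-\eta}\ell_n\le Cr_nI_n$. Finally, $\int_1^\tau\omega^{-1}\le\tau/\eta$, so \eqref{fejer} and the Cauchy-Schwarz inequality bound $\EE R(\tau)^2$. Together with \eqref{gain}, these three observations give
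\begin{equation}\label{three}
\EE\|T(z_n)\|^2\le C\tau^{2\eta-2}B_n,\qquad\ell_n\le Cr_n\tau^{2\eta-2}B_n,\qquad\EE\|z_n-y^*\|^2\le C\tau^\eta B_n .
\end{equation}

\subsubsection*{Growth of the noise}
Splitting the integral at $\tau/2$ shows that, for $1\le s\le\tau$,
\begin{equation}\label{integral}
\tau^{1-\eta}\int_s^\tau\omega(t)\,t^{\eta-\kappa}dt\le C\Big(\int_s^\tau t^{1-\kappa}dt+\tau^{2-\kappa}\Big).
\end{equation}
Let $S_n=\max_{k\le n}t_k^{-\eta}\big(1+\EE[\|M_{k+1}\|^2+\|M'_{k+1}\|^2]\big)$, so that $\sigma_n^2\le S_nt_n^\eta$ and $S_n\ge1$. We claim that $S_n\le C$. This is immediate for bounded variance.

Otherwise $\kappa>2$. Fix $N$ with $t_N\ge2$, and let $n\ge N$. Since $\alpha_k\asymp t_k^{-\kappa}$, inequality \eqref{integral} with $s=1$ and $s=t_N$ gives $B_n\le CS_N+Ct_N^{2-\kappa}S_n$. Assumption \ref{A4}, Lemma \ref{lem:track} and \eqref{three} give
\[
1+\EE[\|M_{n+1}\|^2+\|M'_{n+1}\|^2]\le C\big(1+\EE\|z_n-y^*\|^2+\EE\|\Delta_n\|^2+\EE\|U_n\|^2\big)\le Ct_n^\eta(B_n+\alpha_nS_n).
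\]
Since $S_n$ is non-decreasing, it follows that $S_n\le CS_N+C(t_N^{2-\kappa}+\alpha_N)S_n$, with $C$ independent of $N$ and $n$. Choosing $N$ so that the last coefficient is at most $1/2$ proves the claim.

Hence $\sigma_k^2\le Ct_k^\eta$. By \eqref{integral} with $s=1$, we get $B_n\le C\tau^\eta(1+\tau^{2-\kappa})=C\tau^{2+\eta}\Theta_n$. The lemma now follows from \eqref{three}, \eqref{convert} and Lemma \ref{lem:track}.\qed

\subsection{Proof for Theorem \ref{thm:main}}
If $\af=\bfr$, take $\eta=\epsilon/3$. If $\af<\bfr$, take $\eta\in(0,1/2)$ with $4\eta(1-\bfr)\le\bfr-\af$, and also $2\eta\le\kappa-2$ when $\kappa>2$. Let $\bar r$ be given by Lemma \ref{lem:first}. In both cases, \eqref{normal} holds from some index $k_0\le C$ onwards. The second moments at $k_0$ are at most $C$, by the one-step growth bound at the start of the previous proof, which does not use \eqref{normal}. We restart at $k_0$, which replaces $K$ by $K+k_0$, and so we may assume \eqref{normal}.

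\emph{b).} This is Lemma \ref{lem:first}, since $t_k^{3\eta}\le Ck^\epsilon$ and $\Theta_k\asymp k^{-\min\{\af,2(1-\bfr)\}}$.

\emph{a).} By the choice of $\eta$, we have $r_kt_k^{4\eta}\le C$. Lemma \ref{lem:first} gives $\ell_k+r_k^2u_k\le Ct_k^{-\eta}\Theta_k$. If $\kappa>2$, then $\alpha_k\sigma_k^2\le Ct_k^{\eta-\kappa}\le Ct_k^{-2-\eta}$. If $\kappa\le2$, the variance is bounded and $\alpha_k\sigma_k^2\le Ct_k^{-\kappa}$. With $\kappa'=\min\{\kappa,2+\eta\}$, Lemma \ref{lem:track} gives
\begin{equation}\label{second}
\EE\|e(t)\|^2\le Ct^{-\kappa'},\qquad\EE\|\Delta_k\|^2+\EE\|U_k\|^2\le Ct_k^{-\kappa'} .
\end{equation}
Define the non-decreasing function
\[
D(\tau)=\begin{cases}1&\text{if }\kappa>2,\\ \log^2(1+\tau)&\text{if }\kappa=2,\\ \tau^{2-\kappa}\log(1+\tau)&\text{if }\kappa<2.\end{cases}
\]
By \eqref{fejer}, \eqref{second} and Minkowski's inequality, $\EE R(\tau)^2\le CD(\tau)$. For real $\tau\ge2$, apply \eqref{mr} on $[\tau/2,\tau]$ with $m=1$. Together with \eqref{point} and Young's inequality, this gives
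\[
\|T(z(\tau))\|^2\le\frac18\|T(z(\tau/2))\|^2+\Gamma\,\frac{R(\tau/2)^2}{\tau^2}+\Gamma\int_{\tau/2}^\tau\frac{\|e(t)\|^2}{\tau+1-t}\,dt .
\]
The last integral has expectation at most $C\tau^{-\kappa'}\log(1+\tau)\le CD(\tau)/\tau^2$. So $Q(\tau)=\tau^2\,\EE\|T(z(\tau))\|^2$ satisfies
\[
Q(\tau)\le\tfrac12Q(\tau/2)+CD(\tau).
\]
Since $Q\le C$ on $[1,2]$, iterating gives $Q(\tau)\le CD(\tau)$. By \eqref{convert} and \eqref{second}, $\Err_k+u_k\le CD(t_k)/t_k^2$. This is the stated bound.

\emph{c).} Here $\kappa'>2$, so \eqref{second} implies that $\int_1^\infty\|e\|<\infty$ almost surely. On this event, \eqref{fejer} shows that $\|z(t)-y\|$ converges for every $y\in\Ystar$. By Fatou's lemma, $\liminf_k\|T(z_k)\|=0$ almost surely. So $(z_k)$ has a cluster point $y_\infty\in\Ystar$, and it must converge to that point.

For $U_k$ and $\Delta_k$, we use the following consequence of the Robbins-Siegmund theorem \cite{RS}. Let $W_k,Z_k\ge0$ be adapted and integrable, with $\EE[W_{k+1}\mid\FF_k]\le(1-a_k)W_k+Z_k$. If the $a_k\in[0,1]$ are deterministic, $\sum a_k=\infty$ and $\sum\EE Z_k<\infty$, then $W_k\to0$ almost surely.

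The bounds in part a) show that the iterates are bounded in mean square, so $\sigma_k\le C$. Since $\bfr>1/2$, the statement applies to $W_k=\|U_k\|^2$. Hence $U_k\to0$ and $y_k\to y_\infty$. If $\af>1/2$, it also applies to \eqref{track}, because $\sum\alpha_k^2<\infty$ and $\sum\alpha_kr_k^2u_k\le C\sum\beta_kt_k^{-2}<\infty$. Hence $\Delta_k\to0$ and $x_k\to x^*(y_\infty)$.\qed

\section{Proof for Theorem \ref{thm:lower}}
In all three parts $M'_k=0$. Let $\xi_1,\xi_2,\dots$ be independent standard Gaussian variables.

\emph{a).} Let $m=\lceil N^{1/3}\rceil$ and $\lambda=1/(2m)$. For $x=(x^{(1)},x^{(2)})\in\RR^2$ and $y\in\RR$, take
\[
f(x,y)=(y,0),\qquad g(x,y)=(1-\lambda)x^{(1)}+|x^{(2)}|,\qquad M_k=(0,\xi_k),
\]
with $x_0=(1,0)$ and $y_0=1$. Then $x^*(y)=(y,0)$ and $T(y)=\lambda y$.

We have $x_k^{(2)}=\sum_{j<k}w_{kj}\xi_{j+1}$, where $w_{kj}=\alpha_j\prod_{j<i<k}(1-\alpha_i)$. By the Cauchy-Schwarz inequality,
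\begin{equation}\label{reward}
s_k:=\EE|x_k^{(2)}|=\Big(\frac2\pi\sum_{j<k}w_{kj}^2\Big)^{1/2}\ge\frac1{m\sqrt\pi}\sum_{j<k,\ k-j\le2m^2}w_{kj}.
\end{equation}
The means $X_k=\EE x_k^{(1)}$ and $Y_k=\EE y_k$ satisfy $X_0=Y_0=1$ and
\[
X_{k+1}=(1-\alpha_k)X_k+\alpha_kY_k,\qquad Y_{k+1}=(1-\beta_k)Y_k+\beta_k\big((1-\lambda)X_k+s_k\big).
\]

Consider a Markov chain on the states \emph{slow} and \emph{fast} that runs backwards from time $N$ to time $0$, starting in the slow state. Between times $k+1$ and $k$, it leaves the slow state with probability $\beta_k$ and the fast state with probability $\alpha_k$. Let $k_1>\dots>k_n$ be the times at which it enters the fast state, where $n$ is random. Unrolling the recursion gives
\[
Y_N=\EE\Big[(1-\lambda)^n+\sum_{i=1}^n(1-\lambda)^{i-1}s_{k_i}\Big].
\]
From the fast state at time $k$, the chain next enters the slow state at time $j$ with probability $w_{kj}$. Call a visit to the fast state \emph{short} if the chain returns to the slow state within $2m^2$ steps. By \eqref{reward} and the Markov property,
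\[
Y_N\ge\EE\Big[(1-\lambda)^n+\frac1{m\sqrt\pi}\sum_{i=1}^n(1-\lambda)^{i-1}\mathbf 1\{\text{visit $i$ is short}\}\Big].
\]

Note that $(1-\lambda)^m\ge1/2$. If $n\le m$, the first term is at least $1/2$. If $n>m$, the first $m$ visits all end, and their total length is at most $N\le m^3$. At least $m/2$ of them are then short, so the second term is at least $1/(4\sqrt\pi)>1/8$. Thus $Y_N\ge1/8$. Since $m\le2N^{1/3}$,
\[
\EE|T(y_N)|^2\ge\lambda^2Y_N^2\ge\frac1{256m^2}\ge2^{-10}N^{-2/3}.
\]

\emph{b).} Let $\lambda=1/(2t_N)$. Take scalar variables with $f=0$, $g(x,y)=(1-\lambda)y$, $M_k=\xi_k$ and $x_0=y_0=1$. This is gradient descent ascent for $H(x,y)=(\lambda y^2-x^2)/2$. We have $y_N=\prod_{k<N}(1-\lambda\beta_k)\ge1/2$, so $|T(y_N)|^2\ge1/(16t_N^2)$. Also $\EE x_k^2\ge\alpha_k/2$ by induction, because $(1-\alpha_k)^2\alpha_k/2+\alpha_k^2\ge\alpha_k/2\ge\alpha_{k+1}/2$.

\emph{c).} Identify $\RR^2$ with $\mathbb C$. For small $\phi>0$, take $f(x,y)=y$ and $g(x,y)=e^{i\phi}y+i(x-y)$, without noise. Then $h$ is the rotation by $\phi$, and $T$ is $(\pi/2-\phi/2)$-sectorial. Each step multiplies $(x_k,y_k)$ by $I+\alpha_kG$, where
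\[
G=\begin{pmatrix}-1&1\\ ir&r(e^{i\phi}-1-i)\end{pmatrix}.
\]
The eigenvalues of $G$ solve $\nu^2+(1+ir)\nu=r(e^{i\phi}-1)(1+\nu)$. At $\phi=0$ there is a simple root $\nu=0$, with derivative $d\nu/d\phi=ir/(1+ir)$. This derivative has positive real part, so $\re\nu>0$ for small $\phi>0$. Start from a small non-zero multiple of the eigenvector $(1,1+\nu)$. Then $|y_k|\ge|y_0|\prod_{j<k}(1+\alpha_j\re\nu)\to\infty$, and $|T(y_k)|=|1-e^{i\phi}|\,|y_k|$.\qed

\section{Proofs from Section \ref{sec:app}: Applications}\label{app:app}
We use two standard conversions. If $F$ is $\rho$-strongly monotone and $L_F$-Lipschitz, then $I-(\rho/L_F^2)F$ is contractive. If $G$ is $c$-co-coercive, then $I-cG$ is non-expansive. Multiplying each drift by a small constant, and dividing its step size by the same constant, therefore puts each iteration in the form \eqref{iter}. This changes neither $\af,\bfr$ nor the sector angle.

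\begin{proof}[Proof for Corollary \ref{cor:minimax}]
The operator $-\nabla_xH(\cdot,y)$ is strongly monotone and Lipschitz, and $x^*(y)$ maximizes $H(\cdot,y)$ over $\XX$. The function $\Phi$ is convex. By Danskin's theorem, $\nabla\Phi(y)=\nabla_yH(x^*(y),y)$, which is Lipschitz. So $\nabla\Phi$ is co-coercive and $0$-sectorial, and $T$ is a positive multiple of it. Parts a) and c) of Theorem \ref{thm:main} apply. The limit is a saddle point because $\nabla_yH(x^*(y_\infty),y_\infty)=0$.
\end{proof}

\begin{proof}[Proof for Corollary \ref{cor:linear}]
Here $x^*(y)=A_{11}^{-1}(b_1-A_{12}y)$, and $T(y)$ is a positive multiple of $S(y-y^*)$. This operator is co-coercive and $0$-sectorial. Both residuals are at most a constant times $\|x_k-x^*(y_k)\|+\|T(y_k)\|$, so Theorem \ref{thm:main} gives the result.
\end{proof}

\begin{proof}[Proof for Lemma \ref{lem:game}]
Let $G(y)=b_0-Ax^*(y)$. For points $y_1,y_2,y_3$, write $x_i=x^*(y_i)$, $F_i=F(x_i)$ and $G_i=G(y_i)$. Then $-A^\top y_i=F_i+n_i$, where $\ip{n_i}{x-x_i}\le0$ for all $x\in\XX$. Hence
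\[
\ip{G_3-G_2}{y_3-y_2}=\ip{x_3-x_2}{F_3-F_2}+\ip{x_3-x_2}{n_3-n_2}\ge\rho\|x_3-x_2\|^2 ,
\]
where both terms in the middle are non-negative. This gives co-coercivity. Similarly,
\[
\ip{G_1-G_2}{y_3-y_1}=\ip{x_1-x_2}{F_3-F_1}+\ip{x_1-x_2}{n_3-n_1}.
\]
The two terms on the right satisfy
\begin{align*}
\ip{x_1-x_2}{F_3-F_1}&\le L_F\|x_1-x_2\|\|x_3-x_2\|-\rho\|x_1-x_2\|^2\le\frac{L_F^2}{4\rho^2}\ip{x_3-x_2}{F_3-F_2},\\
\ip{x_1-x_2}{n_3-n_1}&\le\ip{x_1-x_2}{n_3}\le\ip{x_3-x_2}{n_3}\le\ip{x_3-x_2}{n_3-n_2}.
\end{align*}
With $s=\max\{1,L_F/(2\rho)\}$, we obtain the angle-boundedness inequality
\[
\ip{G_1-G_2}{y_3-y_1}\le s^2\ip{G_3-G_2}{y_3-y_2}.
\]
Let $G$ be differentiable at $y_2$ with Jacobian $J$. Take $y_1=y_2\pm\delta su$ and $y_3=y_2+\delta v$, and let $\delta\to0$. This gives $|\ip{Ju}v|\le s(\ip{Ju}u+\ip{Jv}v)$. The same bound holds for $|\ip{Jv}u|$, so \eqref{sector} holds with $\tan\theta=2s$.
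\end{proof}

\begin{proof}[Proof for Corollary \ref{cor:game}]
The operator $T$ is a positive multiple of $b_0-Ax^*(\cdot)$, so Lemma \ref{lem:game} gives Assumptions \ref{A2} and \ref{A5}. Apply Theorem \ref{thm:main}, and note that $\|Ax_k-b_0\|\le\|A\|\|x_k-x^*(y_k)\|+\|Ax^*(y_k)-b_0\|$.
\end{proof}

\end{document}
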